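# Fixation times of stochastic learning in the best-shot game on arbitrary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who learn from sampled actions can reach a pure equilibrium even when the corresponding deterministic dynamics stays mixed. We bound the time this takes in the best-shot public goods game, for logit (exponential weights) batch learning without memory loss. Fix the payoffs, the batch size, and a learning rate below a threshold that depends only on the payoffs, and start from uniform strategies. Then on every network of $M$ players the mean time to fixate at a Nash equilibrium is $O(M\ln M)$. The complete graph needs time $M^{1-o(1)}$, so the exponent is optimal. If degrees are at most $K$, the average player fixates in time $O(K\ln K)$, however large the network is. On networks of bounded degree without isolated players, the mean fixation time is $\Theta(\ln M)$ at every fixed learning rate. The main proof shows that randomisation raises the Shannon entropy of the learning state at a definite rate, up to an energy term, whereas this entropy can grow only logarithmically in time.

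## I. Introduction

In a finite population without mutation, chance eventually removes all strategies but one, and the time this takes is a basic quantity of evolutionary game theory [1]. Learning raises a similar question for a fixed group of players who adapt to each other [2]. Its deterministic limit is described by equations of replicator type [3]. Players who observe only finitely many moves are, however, subject to sampling noise, and this can change the outcome [4].

Realpe-Gomez, Szczesny, Dall'Asta and Galla [5] found that such noise can drive learning to pure strategies, and asked when this happens and how long it takes. Their most complex example was the best-shot game [6], whose pure equilibria are the maximal independent sets of a network [7]. They computed the stability of the homogeneous mixed state on regular graphs, and observed fixation in simulations on one graph with ten players. Large networks remained out of reach.

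Later work on exponential weights has clarified which limits are possible. Mixed equilibria are typically unstable [8, 9]. For sampled actions and constant learning rates, D'Andrea, Gensbittel and Renault [10] proved that each strict equilibrium is reached with positive probability, and that convergence is almost sure in strong coordination games. These results do not give a fixation time polynomial in the number of players. There is a real obstacle. An action that has done badly for a time $t$ needs a time of order $t$ to recover, and such delays can compound. They make deterministic exponential weights exponentially slow in some potential games [11].

Other dynamics solve the best-shot game quickly. Sequential best responses need two sweeps through the players [12]. The distributed algorithm of Jeavons, Scott and Xu [13] also adjusts probabilities multiplicatively, and finds a maximal independent set in $O(\ln M)$ rounds. There, and in its self-stabilising version [14], a single uncontested move makes a vertex commit. Learning players have no such rule. In fact a player's own move does not enter her update at all.

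Here we ask (i) whether stochastic learning fixates on every network, (ii) how long it takes on the worst network, and (iii) which feature of the network sets this time. Without memory loss, fixation is certain. For small fixed learning rates and fixed batch size, the worst-case time is $M^{1+o(1)}$, and it is set by the largest degree up to a factor $M^{o(1)}$. To our knowledge, no polynomial bound was previously available for this process on general networks.

A network may have continua of mixed equilibria, and their instability may be far weaker than the noise. We therefore avoid linear stability analysis and use a free energy. Its energy part is a quadratic form of the kind used by Hopfield [15] and, for public goods, by Bramoullé, Kranton and D'Amours [16]. Its entropy part compares forward and backward descriptions of the moves, as in stochastic thermodynamics [17]. Bounding a running time by the information that the final state can hold is in the spirit of Moser's argument [18]. The new ingredient is an estimate of how much the present state reveals about the last moves.

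Section II defines the model and states the results. We treat bounded degrees in Sec. III and the complete graph in Sec. IV. Section V contains the main argument, for general networks, and Sec. VI concludes. Two drift calculations are given in the Appendix.

## II. Stochastic learning in the best-shot game

### A. Definition of the game

Players $i=1,\dots,M$, with $M\ge2$, occupy the vertices of a simple undirected graph. We write $\partial i$ for the neighbours of $i$, and $\bar\partial i=\partial i\cup\{i\}$. Each player contributes ($s_i=1$) or abstains ($s_i=0$). Contributing pays $a>0$ if no neighbour contributes, and abstaining pays $b>0$ if some neighbour does. All other payoffs are zero. A pure profile is a Nash equilibrium exactly when the contributors form a maximal independent set, and it is then strict.

### B. Learning

We use the batch dynamics of [5] without memory loss. Time $t=0,1,\dots$ counts batches of $N$ rounds. In batch $t$, player $i$ contributes with probability

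$$x_i(t)=x(z_i(t)),\qquad x(z)=\frac{e^z}{1+e^z},$$

independently across players and rounds. The logit $z_i$ is the learning rate $\beta>0$ times the difference between her scores for the two actions. After the batch, each score is increased by the average payoff that the action would have earned against the observed moves.

Let $s_j^r(t)$ be the move of $j$ in round $r$. Then

$$z_i(t+1)=z_i(t)+\lambda\big(\chi_i(t)-\theta\big),\qquad \chi_i(t)=\frac1N\sum_{r=1}^N\prod_{j\in\partial i}\big(1-s_j^r(t)\big),\tag{1}$$

where $\lambda=\beta(a+b)$ and $\theta=b/(a+b)$. We put $\gamma=\min(\theta,1-\theta)$. The initial state $z(0)\in\mathbb R^M$ is deterministic, and $z(0)=0$ is the *uniform start*. For $N=1$ this is the usual exponential weights algorithm with sampled actions.

The *fixation time* $T_i$ is the first batch from which $i$ plays the same action in every round and always gives it probability at least $1/2$. Let $T=\max_iT_i$. If $T<\infty$, the final profile is a Nash equilibrium, since otherwise (1) would carry some logit across zero. After time $T$, all strategies approach this equilibrium exponentially fast.

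We say that $j$ *holds* in a batch if she contributes in every round and no neighbour contributes in any. Then $z_j$ rises by $\lambda(1-\theta)$, and the logit of each neighbour falls by $\lambda\theta$. Suppose that degrees are at most $K$, and that $z_j(t)\ge\ell$ and $z_k(t)\le-\ell$ for all $k\in\partial j$, where $\ell$ is any real number. Since $x(z)\le e^z$ and $1-x(z)\le e^{-z}$, a union bound gives

$$\mathbb P\big(j\text{ holds in }t,\dots,t+n-1\text{ but not in }t+n\,\big|\,z(t)\big)\le(K+1)Ne^{-\ell-\gamma\lambda n}.\tag{2}$$

This is a local form of the absorption at strict equilibria shown in [10].

### C. Main results

**Theorem 1.** *For each $\theta\in(0,1)$ there are $\lambda_0,c,C>0$ with the following property. Let $0<\lambda\le\lambda_0$, $N\ge1$ and $2\le K\le M$. Take any network with degrees at most $K$ and any initial state, and put*

$$\Lambda=\ln(KN/\lambda)+\max_i|z_i(0)|,\qquad t_*=KN\Lambda/\lambda^2 .$$

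*Then for all $y\ge1$,*

$$\frac1M\sum_i\mathbb P(T_i>yt_*)+\frac KM\,\mathbb P(T>yt_*)\le Ce^{-c\ln^2y}.\tag{3}$$

*Consequently,*

$$\frac1M\sum_i\mathbb E\,T_i\le Ct_*,\qquad \mathbb E\,T\le Ct_*\,e^{C\sqrt{\ln(M/K)}}.\tag{4}$$

The choice $K=M$ is always allowed. For fixed parameters and the uniform start, it gives $\mathbb E\,T=O(M\ln M)$ on every network.

**Theorem 2.** *Take the complete graph, equal initial logits, and any $\lambda>0$ and $N\ge1$. Put $\mu=\lambda/N$ and $m=\lceil\sqrt{2\ln M/\mu}\,\rceil$. With probability at least $1-1/m!$,*

$$NT\ge Me^{-\mu m}-m.$$

For fixed parameters this gives $T\ge Me^{-O(\sqrt{\ln M})}$, with probability tending to one. Applying it to a clique of $K$ players, together with isolated players, shows that the factor $K$ in the bound on $\mathbb E\,T$ is also needed, up to $K^{o(1)}$.

**Theorem 3.** *Fix any $\theta,\lambda,N,K$ and $R$. There are $c,C>0$ such that, on every network with degrees at most $K$ and for $\max_i|z_i(0)|\le R$,*

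$$\mathbb P(T_i>t)\le Ce^{-ct}\quad\text{for all }i,t.$$

*Hence $T<\infty$ almost surely, and $\mathbb E\,T\le C\ln M$. If the start is uniform and no player is isolated, then also $\mathbb P(T\ge c\ln M)\to1$ as $M\to\infty$.*

## III. Networks of bounded degree

This section proves Theorem 3. Constants here may depend on $\theta,\lambda,N,K,R$.

### A. Upper bound

Fix a player $i$ and a constant $\ell\ge\max(R,1)$, to be chosen below. We call a batch

- *erratic* if some player within distance 2 of $i$ has $|z|\ge\ell$ and picks her less likely action in some round;
- *open* if some $j\in\bar\partial i$, called a witness, has $z_j\ge-\ell-2\lambda$ and $z_k<\ell$ for all $k\in\partial j$;
- *ordinary* if it is neither erratic nor open.

Let $n_0$ be the number of the first $t$ batches that are not ordinary.

In an ordinary batch, each $j\in\bar\partial i$ with $z_j\ge-\ell-2\lambda$ has a neighbour who contributes throughout. Thus $(z_j+\ell+\lambda)^+$ never rises in an ordinary batch, and it falls by $\lambda\theta$ if $z_j\ge-\ell$. It starts at no more than $2\ell+\lambda$ and rises by at most $\lambda$ in any other batch. So at most $(n_0+1+2\ell/\lambda)/\theta$ ordinary batches have $z_j\ge-\ell$.

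Now consider an ordinary batch in which all $j\in\bar\partial i$ have $z_j<-\ell$. In such a batch $\min(z_i,\lambda-\ell)$ rises by $\lambda(1-\theta)$. This quantity starts at no less than $-\ell$, never exceeds $\lambda-\ell$, and never falls by more than $\lambda\theta$. At least $(1-\theta)t-1$ batches are therefore not of this kind. Combining the two counts,

$$(1-\theta)t-1\le n_0+(K+1)(n_0+1+2\ell/\lambda)/\theta .$$

Hence $n_0\ge2\eta t-C$, where $\eta>0$ does not depend on $\ell$.

Each batch is erratic with conditional probability at most $p_\ell=(K^2+1)Ne^{-\ell}$. Choose $\ell$ so that $2p_\ell^{\eta}\le e^{-1}$. More than $\eta t$ batches are then erratic with probability at most $2^tp_\ell^{\eta t}\le e^{-t}$. Outside this event, at least $\eta t-C$ batches are open.

Start a *trial* at each open batch that is not part of an earlier trial, and choose a witness. The trial fails, and ends, with the first batch in which this witness does not hold. It lasts forever with conditional probability at least

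$$p=\prod_{n\ge0}x(-\ell-2\lambda+\gamma\lambda n)^{(K+1)N}>0.$$

By (2), the length of a failed trial has a uniform exponential tail. For a small constant $\zeta>0$, each trial therefore satisfies $\mathbb E[e^{\zeta\,\mathrm{length}};\text{failure}]\le1-p/2$, conditionally on its past. The total length $L$ of all failed trials obeys

$$\mathbb E\,e^{\zeta L}\le\sum_{n\ge0}(1-p/2)^n=2/p.$$

If no successful trial starts before $t$, all open batches before $t$ belong to failed trials. This has probability at most $e^{-t}+\mathbb P(L\ge\eta t-C)\le Ce^{-ct}$. Once a successful trial starts, $i$ fixates within $C$ batches. This proves the tail bound, and a union bound over $i$ gives $\mathbb E\,T\le C\ln M$.

### B. Lower bound

Fix an edge $ij$, and let $W=\bar\partial i\cup\bar\partial j$. Consider the following schedule. Players $i$ and $j$ both contribute throughout a batch if $z_i\ge0$, and both abstain otherwise. The other members of $W$ always abstain.

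Along this schedule $z_i=z_j$ evolves deterministically in $[-\lambda,\lambda]$, and $z_k\le z_i$ for all $k\in W$. Each prescribed move thus has probability at least $x(-\lambda)$, whatever happens outside $W$. No batch of the schedule is an equilibrium.

Generate all moves from independent uniform random variables. The schedule is followed through batch $t$ if at most $2KN(t+1)$ of them, all attached to $W$, fall in prescribed intervals of length $x(-\lambda)$. There are at least $c'M$ edges with disjoint sets $W$. Therefore

$$\mathbb P(T\le t)\le\big(1-x(-\lambda)^{2KN(t+1)}\big)^{c'M},$$

which tends to zero for $t=\lfloor c\ln M\rfloor$ with $c$ small. ∎

## IV. The complete graph

Here the process contains an urn with exponential reinforcement (see [19]), and we use this to prove Theorem 2. Say that $i$ *wins* a round if she is the only contributor. Let $L_i$ count her wins in completed batches. Equation (1) gives $z_i-z_j=\mu(L_i-L_j)$.

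Given the past, $i$ wins the next round with probability

$$e^{z_i}\prod_j(1-x_j)\le\frac{e^{z_i}}{\sum_je^{z_j}}\le\frac{e^{\mu L_i}}M .$$

Let $n=\lfloor Me^{-\mu m}\rfloor$. Summing over the positions of her first $m$ wins, the probability that $i$ wins at least $m$ of the first $n$ rounds is at most

$$\binom nm\prod_{k=0}^{m-1}\frac{e^{\mu k}}M\le\frac{e^{-\mu m^2/2}}{m!}\le\frac1{M\,m!}.$$

After fixation a single player wins every round. Hence $\mathbb P(NT+m\le n)\le1/m!$, which proves the theorem. ∎

The example shows why general networks are harder. A win multiplies a probability of order $1/M$ only by a constant, so many nearly identical players can compete for a long time.

## V. General networks

### A. Notation

From now on $c,C$ are positive constants that depend only on $\theta$ and may change from line to line. We assume $\lambda\le\lambda_0\le1/2$, and decrease $\lambda_0$ when needed. A prime denotes the value one batch later, and $\Delta f=f'-f$.

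Put $w(z)=\ln(1+e^z)$, and

$$w_i=w(z_i)=-\ln(1-x_i),\qquad v_i=x_i(1-x_i).$$

The first two derivatives of $w$ are $x$ and $v$. The logarithms of $w$, $x$ and $v$ are 1-Lipschitz functions of $z$. Since $|\Delta z_i|\le\lambda$, each of these three quantities changes by a factor of at most $e^\lambda<2$ in one batch. Define

$$h_i=\sum_{j\in\partial i}w_j,\qquad X_i=\sum_{j\in\partial i}x_j,\qquad Q_i=e^{-h_i},\qquad d_i=Q_i-\theta .$$

Thus $Q_i$ is the probability that no neighbour of $i$ contributes in a given round, and $1-Q_i\le X_i\le h_i$.

We measure the amount of randomisation and the size of the drift by

$$V=\sum_i\rho_i,\qquad D=\sum_i\rho_id_i^2,\qquad\text{where }\rho_i=v_i(1+X_i).$$

Given the state, (1) yields

$$\mathbb E\,\Delta z_i=\lambda d_i,\qquad \mathbb E\sum_i\rho_i(\Delta z_i)^2\le\lambda^2(D+V/N).\tag{5}$$

### B. Energy and conflicts

Let $\phi(x)=-\ln(1-x)$ for $0\le x\le1-\theta/e$, and continue $\phi$ to $[0,1]$ by its second-order Taylor polynomial. Put $\omega_i=\phi(x_i)$, so that $x_i\le\omega_i\le Cx_i$. With $h_*=\ln(1/\theta)$, define the energy

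$$\mathcal E=\sum_{\text{edges }ij}\omega_i\omega_j-h_*\sum_i\omega_i .$$

**Lemma 1.** *Given the state, $\mathbb E\,\Delta\mathcal E\le-c\lambda D+C\lambda^2V/N$.*

The quantity $V$ does not detect two neighbours who both contribute with probability close to one. For these conflicts we define

$$\Gamma_{ij}=\big(e^{\min(z_i,z_j)}-1\big)^+,\qquad \Gamma=\sum_{\text{edges}}\Gamma_{ij},\qquad I=\sum_{\text{edges}}x_ix_j+\Gamma .$$

**Lemma 2.** *Given the state, $\mathbb E\,\Delta\Gamma\le-c\lambda I+C\lambda V$. Moreover $\mathbb E\,\Delta\Gamma_{ij}\le C\lambda$ for each edge.*

Both lemmas are proved in the Appendix.

### C. Entropy production

At a mixed equilibrium $D=0$, and Lemma 1 gives no progress. The next lemma covers this case. A contribution by $k$ discourages her neighbours and so raises $Q_k$. When $Q_k$ is known to have been close to $\theta$, this trace helps an observer of the new state to guess what $k$ did.

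We write $H$ for Shannon entropy, with natural logarithms.

**Lemma 3.** *Let $z$ be a random state taking finitely many values, and let $\lambda\le\kappa\le1$. Then*

$$H(z')-H(z)\ge\mathbb E\big[(c\kappa\lambda-C\lambda^2)V-CN\kappa^2D\big].$$

*Proof.* Let $S=(s_k^r)$ be the moves of the batch. The increment in (1) depends only on $S$, so $(z,S)$ and $(z',S)$ determine each other. Hence

$$H(z')-H(z)=H(S\mid z)-H(S\mid z').$$

Conditional independence of the moves gives $H(S\mid z)=\sum_{k,r}\mathbb E[w(z_k)-s_k^rz_k]$. For any functions $\hat z_k$ of $z'$, subadditivity and Gibbs' inequality give

$$H(S\mid z')\le\sum_{k,r}\mathbb E[w(\hat z_k)-s_k^r\hat z_k].$$

We choose $\hat z_k=z_k'+\kappa d_k'$. Then $\xi_k=\hat z_k-z_k=\Delta z_k+\kappa d_k'$ satisfies $|\xi_k|\le2$, and Taylor's formula yields

$$H(z')-H(z)\ge\sum_{k,r}\mathbb E\big[(s_k^r-x_k)\xi_k\big]-CN\sum_k\mathbb E\big[v_k\xi_k^2\big].\tag{6}$$

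We estimate the two sums conditionally on $z$.

*The first sum.* The increment $\Delta z_k$ is independent of $s_k^r$. Therefore

$$\mathbb E[(s_k^r-x_k)\xi_k]=\kappa v_k\,\mathbb E\big[Q_k^{(1)}-Q_k^{(0)}\big],$$

where $Q_k^{(s)}$ is the value of $Q_k'$ when $s_k^r$ is set to $s$ and all other moves are kept.

For $j\in\partial k$, let $\eta_j$ indicate that no neighbour of $j$ other than $k$ contributes in round $r$. Then $\mathbb E\,\eta_j\ge Q_j$. Changing $s_k^r$ from 0 to 1 lowers $z_j'$ by $\lambda\eta_j/N$. It thus lowers $h_k'$ by at least $\frac{\lambda}{2N}\sum_{j\in\partial k}x_j\eta_j$. Also $Q_k^{(0)}\ge e^{-2h_k}=Q_k^2$. Using $e^u-1\ge u$, the first sum in (6) is at least $\kappa\lambda G/2$, where

$$G=\sum_kv_kQ_k^2\sum_{j\in\partial k}x_jQ_j .$$

Call $k$ *balanced* if $|d_k|\le\gamma/2$. The unbalanced players satisfy $\sum\rho_k\le CD$. A balanced player has $\theta/2\le Q_k\le1-\gamma/2$. It follows that $X_k\ge\gamma/2$, so that $v_kX_k\ge c\rho_k$. It also follows that each $j\in\partial k$ has $1-x_j\ge\theta/2$, so that $x_j\le2v_j/\theta$. Keeping only the terms of $G$ in which both players are balanced,

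$$G\ge\Big(\frac\theta2\Big)^3\Big[\sum_{k\text{ balanced}}v_kX_k-\frac2\theta\sum_{j\text{ unbalanced}}v_jX_j\Big]\ge cV-CD.\tag{7}$$

*The second sum.* We have $\xi_k^2\le3(\Delta z_k)^2+3\kappa^2d_k^2+3(\Delta Q_k)^2$. Since $h_k'\ge e^{-\lambda}h_k\ge3h_k/5$,

$$|\Delta Q_k|\le2e^{-3h_k/5}\sum_{j\in\partial k}x_j|\Delta z_j|.$$

Apply Cauchy–Schwarz, then $X_ke^{-h_k/5}\le C$, and then $Q_k\le1-x_j$. This gives

$$(\Delta Q_k)^2\le CQ_k\sum_{j\in\partial k}x_j(\Delta z_j)^2\le C\sum_{j\in\partial k}v_j(\Delta z_j)^2 .$$

Hence $\sum_kv_k(\Delta Q_k)^2\le C\sum_j\rho_j(\Delta z_j)^2$. By (5) and $\lambda\le\kappa$,

$$N\sum_kv_k\,\mathbb E\,\xi_k^2\le CN\kappa^2D+C\lambda^2V.\tag{8}$$

Inserting (7) and (8) in (6), and using $\kappa\lambda\le N\kappa^2$, proves the lemma. ∎

### D. A free energy

**Proposition 4.** *There are constants $C_1,c_1>0$ such that, for every deterministic initial state,*

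$$F(t)=\frac{C_1N}{\lambda}\,\mathbb E\,\mathcal E(t)+c_1\mathbb E\,\Gamma(t)-H(z(t))$$

*satisfies $F(t)-F(t+1)\ge c\lambda\,\mathbb E[V(t)+I(t)]$.*

*Proof.* Use Lemma 1 to eliminate $D$ from Lemma 3. This gives, for some constant $C_2$,

$$H(z')-H(z)-\frac{C_2N\kappa^2}{\lambda}\,\mathbb E\,\Delta\mathcal E\ge(c\kappa-C\kappa^2-C\lambda)\,\lambda\,\mathbb E\,V .$$

First fix $\kappa$ small, and then take $\lambda_0\le\kappa$ small, so that the bracket exceeds a positive constant. Finally add a small multiple of the inequality in Lemma 2. ∎

The energy is at least $-CM$. Each logit takes at most $Nt+1$ values at time $t$, so $H(z(t))\le M\ln(Nt+1)$. The free energy can therefore decrease only logarithmically in time. We now apply this observation to the players who have not yet settled.

### E. From free energy to fixation

Put $B=3+\lceil4/(1-\theta)\rceil$. Consider an integer time $t=yt_*$ with $y\ge y_0$, where $y_0$ is a large constant, and set

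$$\ell=\ell(t)=\Lambda\sqrt y .$$

Note that $\Lambda\ge1$ and $\lambda t\ge\sqrt y\,\ell$. Each of $K$, $N$, $1/\lambda$ and $t$ is at most $ye^{3\Lambda}$.

We write $\varepsilon$ for any quantity bounded by $C(ye^\Lambda)^Ce^{-c\ell}$. Multiplying by fixed powers of $K,N,1/\lambda,t,e^\Lambda$ preserves this form. For $y_0$ large, each such quantity below is at most $e^{-c\sqrt y}$.

Call $j$ an *anchor* at time $t$ if $z_j(t)\ge\ell(t)$ and $z_k(t)\le-\ell(t)$ for all $k\in\partial j$. By (2), an anchor holds forever with conditional probability at least $1-\varepsilon$. Let $U(t)$ be the set of players who are neither anchors nor neighbours of anchors.

**Lemma 5.** $\displaystyle\sum_{2t\le n<Bt}\mathbb E\,I(n)\le\frac{CN\ell}{\lambda^2}\,\mathbb E|U(t)|+M\varepsilon .$

*Proof.* Condition on $z(t)$, writing $\mathbb E_t$ and $H_t$ for the resulting expectation and entropy. Apply Proposition 4 to the process started there, and sum from a time $n\in[t,Bt)$ up to $Bt$. Since $\omega_i\omega_j\le Cx_ix_j$, dropping terms of favourable sign gives

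$$c\lambda\sum_{n\le n'<Bt}\mathbb E_tI(n')\le\frac{CN}\lambda\,\mathbb E_tI(n)+\sum_i\Big[\frac{CN}\lambda\,\mathbb E_t|\omega_i(Bt)-\omega_i(n)|+H_t(z_i(Bt))\Big].$$

For $i\in U(t)$, the bracket is at most $CN/\lambda+\ln(NBt+1)\le CN\ell/\lambda$.

For $i\notin U(t)$, an anchor in $\bar\partial i$ holds forever with probability at least $1-\varepsilon$. In that event $x_i$ stays within $e^{-\ell}$ of the same endpoint of $[0,1]$, and $z_i(Bt)$ takes a value determined by $z(t)$. By Fano's inequality for the entropy term, the bracket is then at most $\varepsilon$.

Average over $z(t)$, and put $W_n=\sum_{n\le n'<Bt}\mathbb E\,I(n')$. We obtain

$$W_n\le J(W_n-W_{n+1})+R,\qquad J=\frac{CN}{\lambda^2}\ge1,\qquad R=\frac{CN\ell}{\lambda^2}\,\mathbb E|U(t)|+M\varepsilon .$$

Thus $W_{n+1}-R\le(1-1/J)(W_n-R)$, and so $W_{2t}\le R+e^{-t/J}W_t$.

The second part of Lemma 2 gives $\mathbb E\,\Gamma_{ij}(n)\le e^\Lambda+Cn$. Hence $W_t\le CMKt(e^\Lambda+t)$. Since $t/J\ge c\ell$, the term $e^{-t/J}W_t$ is at most $M\varepsilon$. ∎

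**Lemma 6.** $\displaystyle\mathbb E|U(Bt)|+K\,\mathbb P\big(U(Bt)\ne\emptyset\big)\le\frac C{\sqrt y}\,\mathbb E|U(t)|+M\varepsilon .$

*Proof.* We first show that the players in $U(t)$ make few contributions before they settle. We then show that a player needs many such contributions nearby in order to remain unsettled.

*Step 1: counting contributions.* Let $\tau_j$ be the first $n\ge2t$ with $z_j(n)\ge5\ell$, or $(B-1)t$ if that is smaller. Put

$$Z_j=\sum_{2t\le n<\tau_j}\frac1N\sum_rs_j^r(n),\qquad Z=\sum_{j\in U(t)}Z_j .$$

Convexity of $w$ gives, conditionally on the state,

$$\mathbb E\,\Delta w_j\ge\lambda x_jd_j\ge\lambda(1-\theta)x_j-\lambda x_jX_j .$$

Also $w_j(\tau_j)-w_j(2t)\le w(5\ell+\lambda)\le7\ell$. Sum over $2t\le n<\tau_j$ and over $j\in U(t)$, and use $\sum_jx_jX_j\le2I$. With Lemma 5 this yields

$$\mathbb E\,Z\le\frac{CN\ell}{\lambda^2}\,\mathbb E|U(t)|+M\varepsilon .\tag{9}$$

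*Step 2: regular players.* Call $i$ *regular* if, in batches $0,\dots,Bt-1$, no player within distance 3 of $i$ picks her less likely action while her logit has modulus at least $\ell$. The probability that $i$ is not regular is at most $2K^3NBte^{-\ell}$, which is of the form $\varepsilon$. For regular $i$ we have two facts.

(a) *Suppose $j$ is within distance 2 of $i$, and that at some time $n\le Bt-t/2$ we have $z_j\ge\ell$ and $z_k\le-\ell$ for all $k\in\partial j$. Then $j$ holds until time $Bt$ and is an anchor at that time.*

She holds by regularity and induction. The logits of $j$ and her neighbours then move away from zero by at least $\gamma\lambda t/2$. For $y_0$ large this exceeds $\sqrt B\,\ell=\ell(Bt)$.

(b) *If $j\in\bar\partial i$ has $z_j(n)\ge5\ell$ at some time $n\le(B-1)t$, then $j$ is an anchor at time $Bt$.*

For each $k\in\partial j$, we have $\min(z_j,z_k)\le\ell+1$ up to time $Bt$. Indeed, this holds initially. If both logits are below $\ell$, it holds after the next batch. Otherwise the player with the larger logit contributes throughout the batch, and the smaller logit falls.

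It follows that $z_k(n)\le2\ell$ for all $k\in\partial j$. During the next $\lceil3\ell/(\lambda\theta)\rceil\le t/2$ batches, $z_j$ falls by at most $3\ell+1\le4\ell$. So $j$ contributes throughout these batches, and every $z_k$ falls to at most $-\ell$. Now (a) applies.

*Step 3: staying unsettled.* Let $i\in U(Bt)$ be regular. By (a), no member of $\bar\partial i$ is an anchor at time $t$. Each neighbour of $i$ outside $U(t)$ is therefore adjacent to an anchor, and by (a) she abstains during $[t,Bt)$. By (b), $z_i((B-1)t)<5\ell$, and $\tau_j=(B-1)t$ for all $j\in\partial i$. Equation (1) now gives

$$\lambda(1-\theta)(B-3)t-\lambda\sum_{j\in\partial i\cap U(t)}Z_j\le z_i((B-1)t)-z_i(2t)\le5\ell+\Lambda+2\lambda t\le3\lambda t .$$

Since $(1-\theta)(B-3)\ge4$, we conclude that $\sum_{j\in\partial i\cap U(t)}Z_j\ge t$.

Thus $U(Bt)$ contains at most $KZ/t$ regular players, and it contains none unless $Z\ge t$. The left side of the lemma is therefore at most $2K\,\mathbb E\,Z/t+M\varepsilon$. Insert (9), and note that $KN\ell/(\lambda^2t)=1/\sqrt y$. ∎

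*Proof of Theorem 1.* Let $t_\nu=B^\nu\lceil y_0t_*\rceil$ for $\nu\ge0$, and put

$$f_\nu=\frac1M\Big[\mathbb E|U(t_\nu)|+K\,\mathbb P\big(U(t_\nu)\ne\emptyset\big)\Big].$$

Then $f_0\le2$. For $y_0$ large, Lemma 6 gives

$$f_{\nu+1}\le B^{-\nu/2}f_\nu+e^{-cB^{\nu/2}}.$$

The sequence $B^{\nu(\nu-1)/4}f_\nu$ thus has increments bounded above by a summable sequence. Hence $f_\nu\le Ce^{-c\nu^2}$.

A player outside $U(t_\nu)$ has $T_i\le t_\nu$ unless her anchor later fails to hold, which has probability at most $\varepsilon$. Therefore

$$\frac1M\sum_i\mathbb P(T_i>t_\nu)+\frac KM\,\mathbb P(T>t_\nu)\le f_\nu+e^{-cB^{\nu/2}}\le Ce^{-c\nu^2}.$$

Since $t_\nu\le(y_0+1)B^\nu t_*$, monotonicity in time gives (3).

Integrating (3) gives the first bound in (4). For the second, choose $y_1\ge1$ with $\frac c2\ln^2y_1=\ln(M/K)$. For $y\ge y_1$ we have $\mathbb P(T>yt_*)\le Ce^{-(c/2)\ln^2y}$. Hence $\mathbb E\,T\le(y_1+C)t_*$. ∎

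## VI. Conclusions

For learning without memory loss in the best-shot game, we can now answer the three questions of the introduction.

(i) Fixation at a Nash equilibrium is almost sure on every network, for every learning rate, finite batch size and fully mixed initial state. This includes homogeneous starts on regular graphs of positive degree, where the deterministic dynamics cannot reach any pure equilibrium, by symmetry.

(ii) For a fixed small learning rate, fixed batch size and the uniform start, the worst-case mean fixation time lies between $Me^{-O(\sqrt{\ln M})}$ and $O(M\ln M)$. The compounding delays that make exponential weights exponentially slow in other games do not do so here.

(iii) Under the same assumptions, the worst case over networks with degrees at most $K$ is $K\cdot M^{o(1)}$. The average player needs only $O(K\ln K)$ updates.

Some questions remain open. Theorem 1 requires $\lambda\le\lambda_0$, and we do not know whether a polynomial bound in $M$ holds at every learning rate. Its dependence on the batch size is presumably not sharp, since the escape times measured in [5] grow only logarithmically with $N$. We also do not know whether the factor $e^{C\sqrt{\ln(M/K)}}$ can be replaced by a power of $\ln M$.

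## Appendix: Drift estimates

### 1. Proof of Lemma 1

As a function of $z_i$, the variable $\omega_i$ has a first derivative $\dot\omega_i\in[v_i,Cv_i]$ and a second derivative of modulus at most $Cv_i$. Put $g_i=\sum_{j\in\partial i}\omega_j-h_*$. Clearly $|g_i|\le C(1+X_i)$. We claim that

$$-g_id_i\ge c(1+X_i)d_i^2.\tag{10}$$

Note that $\omega_j=w_j$ if $w_j\le h_*+1$, and $\omega_j>h_*+1$ otherwise.

If $h_i\le h_*+1$, then $g_i=h_i-h_*$ and $d_i=e^{-h_i}-e^{-h_*}$. These have opposite signs, and $|d_i|\le|g_i|$. Since $X_i\le h_*+1$, (10) follows.

If $h_i>h_*+1$, then $d_i<0$ and $g_i\ge1$. Also $g_i\ge X_i-h_*$, so $(h_*+2)g_i\ge1+X_i$. Since $|d_i|\le1$, (10) follows again.

The energy is quadratic in $\omega$, so

$$\Delta\mathcal E=\sum_ig_i\Delta\omega_i+\sum_{\text{edges}}\Delta\omega_i\Delta\omega_j .$$

We have $|\Delta\omega_i-\dot\omega_i\Delta z_i|\le Cv_i(\Delta z_i)^2$, and

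$$|\Delta\omega_i\Delta\omega_j|\le Cv_iv_j\big[(\Delta z_i)^2+(\Delta z_j)^2\big].$$

Therefore

$$\Delta\mathcal E\le\sum_ig_i\dot\omega_i\Delta z_i+C\sum_i\rho_i(\Delta z_i)^2 .$$

By (5) and (10), $\mathbb E\,\Delta\mathcal E\le-c\lambda D+C\lambda^2(D+V/N)$. For small $\lambda_0$ the term $C\lambda^2D$ is absorbed. ∎

### 2. Proof of Lemma 2

Fix a constant $z_*\ge1$ with $1-x(z_*)\le\theta/2$. Consider an edge with $z_i\le z_j$.

Suppose first that $z_i\ge z_*$. Then $Q_i\le1-x_j\le\theta/2$. For $\lambda\le\theta/4$,

$$\mathbb E\,e^{\Delta z_i}\le1+\lambda d_i+\lambda^2\le1-\lambda\theta/4 .$$

Here $\Gamma_{ij}=e^{z_i}-1$ and $\Gamma_{ij}'\le e^{z_i'}-1$. Hence

$$\mathbb E\,\Delta\Gamma_{ij}\le-\frac{\lambda\theta}4e^{z_i}\le-\frac{\lambda\theta}4(x_ix_j+\Gamma_{ij}).$$

Suppose instead that $z_i<z_*$. Then $x_i\le Cv_i$ and $\mathbf 1\{z_i\ge-1\}\le Cx_ix_j$. Moreover,

$$\Gamma_{ij}\le C\,\mathbf 1\{z_i\ge-1\},\qquad \Delta\Gamma_{ij}\le C\lambda\,\mathbf 1\{z_i\ge-1\}.$$

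In both cases,

$$\mathbb E\,\Delta\Gamma_{ij}\le-c\lambda(x_ix_j+\Gamma_{ij})+C\lambda(v_ix_j+v_jx_i).$$

This is at most $C\lambda$. Summing over edges and using $\sum_iv_iX_i\le V$ completes the proof. ∎
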